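# One Augmentation per Sample Suffices: Minimax Optimality of Data Augmentation Consistency Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang et al. (2022) proved that data augmentation consistency (DAC) regularization has risk no larger than empirical risk minimization on augmented data (DA-ERM), for linear regression with a fixed design of full column rank. We strengthen this comparison to an optimality theorem that holds in any dimension, including infinite dimension. For bounded features and augmentations with a spectral gap, spectrally regularized DAC with **one** augmentation per sample attains the minimax risk of an oracle that knows the invariance. The leading constant is arbitrarily close to one. The remainder is of order $\log N/N$ for $N$ samples, and it is unavoidable. In Sobolev regression, spectrally regularized DA-ERM needs polynomially many augmentations per sample to reach the same rate. If transformations are applied with a fixed probability below one, no number of augmentations is enough. We also prove optimality under misspecified augmentations. Finally, we determine the minimax rate $N^{-2s/(2s+k)}+(\alpha N)^{-2s/d}$ for $s$-Hölder regression in dimension $d$, with $\alpha$ augmentations per sample that preserve $k$ unknown nonlinear coordinates.

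## 1 Introduction

Augmented samples can be used in two ways. DA-ERM gives each of them the label of its original and fits the enlarged dataset. DAC fits the original labels and requires the model to agree on each sample and its augmentations.

Yang et al. (2022, Theorem 1) compared the two for linear regression in $\mathbb R^d$, with $N$ samples and $\alpha$ augmentations of each. If the augmented design has full column rank, the fixed design excess risks are

$$
\frac{(d-d_{aug})\sigma^2}{N}\ \text{ for DAC},\qquad \frac{(d-d_{aug}+d')\sigma^2}{N}\ \text{ for DA-ERM}.
$$

Here $d_{aug}$ is the rank of the observed perturbations and $d'\in[0,d_{aug}]$. The theorem requires $d\le(1+\alpha)N$, and it credits DAC with removing at most $\alpha N$ dimensions. It does not compare DAC with arbitrary estimators.

For models that exceed the sample size, one might expect many augmentations to be necessary. Tahmasebi, Weber and Jegelka (2026) show that augmenting a projection estimator recovers the rate of full group averaging once the number of random transformations reaches the ratio of the ambient to the invariant dimension. Their bound is tight, and in nonparametric problems this ratio can be a power of $N$. This leads to our question:

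> *How many augmentations does DAC need to match a learner that knows the invariance exactly?*

For bounded linear and kernel models with a spectral gap, one per sample is enough. Our **main contributions** are:

- **Optimality of DAC.** With $\alpha=1$, DAC attains the oracle minimax risk, including its leading constant, up to a remainder that no method can avoid (Theorem 1, Proposition 2). There is no condition on dimension, rank or eigenvalue decay, and no group structure is needed.
- **A separation in rates.** A lower bound for DA-ERM under group augmentations (Theorem 3) shows that the two methods can have different convergence exponents on one fixed problem.
- **Misspecified augmentations and nonlinear models.** Soft DAC remains optimal when augmentations change the labels (Theorem 4). We bound the risk of DAC for general function classes (Theorem 5) and prove a matching lower bound for Hölder classes at every $\alpha$ (Theorem 6).

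## 2 Related Work

**Empirical findings.** Consistency penalties go back to Bachman et al. (2014) and are central to FixMatch (Sohn et al., 2020). In the CIFAR-100 experiments of Yang et al. (2022), DAC with one augmentation outperforms DA-ERM with fifteen. Our results exhibit the same effect in regression.

**Theoretical studies.** Chen et al. (2020), Mei et al. (2021) and Tahmasebi and Jegelka (2023) quantify the gain from a known group invariance. The last of these gives the invariant Sobolev rate that serves as the benchmark in Example 1.

The closest work on limited augmentation is Tahmasebi, Weber and Jegelka (2026). For projection estimators on an $r$-dimensional space with $r_{inv}$ invariant dimensions, they obtain the tight error $r_{inv}/N+r/(N|S|)$ from $|S|$ random group elements. They also discuss least squares and infinite-dimensional classes. Theorem 3 proves a bound of this type for a whole family of regularized DA-ERM estimators, while Theorem 1 shows that DAC avoids the second term.

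Soleymani et al. (2025, 2026) construct invariant estimators from a few group elements whose action is available to the learner. Christie and Aston (2024) select a symmetry among subgroups of a known group. Our learner sees only the augmented points. Augmentation-based spectral representations and graph regularization are analyzed by HaoChen et al. (2021), Zhai et al. (2024) and Oberman (2026), using unlabeled data. We use no additional unlabeled data.

Several of our tools are standard. The optimal filter and the Gaussian prior are due to Pinsker (1980). Related random design lower bounds appear in Mourtada (2022) and Pathak et al. (2024). Our concentration lemma follows Tropp (2012) and Hsu et al. (2012). The strength of noiseless random constraints is familiar from sampling theory (Krieg and Ullrich, 2021) and optimistic rates (Srebro et al., 2010). Shrinking a class by label-free constraints is the viewpoint of Balcan and Blum (2010), and empirical nets are used for regression by Rakhlin et al. (2017).

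## 3 Problem Setup and Data Augmentation Consistency

Draw $x_1,\dots,x_N$ independently from $P$. Given these, draw augmentations $x_{i,1},\dots,x_{i,\alpha}$ independently from a Markov kernel $A(x_i,\cdot)$, where $\alpha\ge1$. Put $x_{i,0}=x_i$, and write $(x,x')$ for a generic sample and its augmentation. The labels are $y_i=h^*(x_i)+\varepsilon_i$, with i.i.d. noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ independent of all inputs. The augmentation is *label invariant* if $h^*(x')=h^*(x)$ almost surely.

Throughout, $c,C$ are positive absolute constants unless stated otherwise, $\mathbb E_\varepsilon$ is expectation given all inputs, and

$$
\rho=\frac{4\log(2N)}{N}.
$$

**Linear models.** In Sections 4 and 5, the inputs lie in a separable Hilbert space, $\|x\|,\|x'\|\le1$, and $h^*(x)=x^\top\theta^*$. After rescaling, this includes regression with a bounded kernel. Define

$$
\Sigma=\mathbb E\,xx^\top,\qquad \Gamma=\mathbb E\,(x-x')(x-x')^\top .
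$$

Let $\hat\Sigma$ and $\hat\Gamma$ be the corresponding averages over the $N$ originals and the $\alpha N$ pairs. Let $\hat T$ be the second moment of all $(1+\alpha)N$ inputs. In operator inequalities, a scalar denotes that multiple of the identity.

The population excess risk is $L(\theta)=\|\theta-\theta^*\|_\Sigma^2$. The fixed design risk used by Yang et al. is $\tilde L(\theta)=\|\theta-\theta^*\|_{\hat T}^2$.

Label invariance means $\theta^*\in V:=\ker\Gamma$. Let $\Pi$ be the orthogonal projector onto $V$, and set

$$
\Pi_\perp=I-\Pi,\qquad \Sigma_V=\Pi\Sigma\Pi,\qquad \Sigma_\perp=\Pi_\perp\Sigma\Pi_\perp .
$$

Write $d_{all}(\lambda)$ and $d_{inv}(\lambda)$ for the numbers of eigenvalues of $\Sigma$ and $\Sigma_V$ that exceed $\lambda$.

**Definition 1 (Spectral gap).** The augmentation has gap $\gamma\in(0,1]$ if $\Gamma\succeq\gamma\Sigma_\perp$.

In finite dimension every augmentation has a positive gap. For the group augmentations of Section 4.2, the gap does not depend on the dimension.

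**Estimators.** Both methods need regularization in large dimension, and we regularize them in the same way. A *filter* is a nondecreasing function $q:[0,\infty)\to[0,1]$ with $q(0)=0$. Put $g(z)=q(z)/z$ and $g(0)=0$.

Let $\hat\Pi$ project onto $\ker\hat\Gamma$, the set of parameters satisfying all constraints $\theta^\top x_i=\theta^\top x_{i,j}$. With $\hat G=\hat\Pi\hat\Sigma\hat\Pi$ and $\bar x_i=\frac1{1+\alpha}\sum_{j=0}^\alpha x_{i,j}$, define

$$
\hat\theta^{dac}=g(\hat G)\,\hat\Pi\,\frac1N\sum_i x_iy_i,\qquad
\hat\theta^{erm}=g(\hat T)\,\frac1N\sum_i\bar x_iy_i .
$$

Both can be computed from the Gram matrix of the augmented inputs. The filter $\mathbf 1\{z>0\}$ gives exactly the two estimators of Yang et al. Other choices are ridge, $z/(z+\lambda)$, the *cutoff* $\mathbf 1\{z>\lambda\}$, and *Pinsker's filter*

$$
q_\lambda(z)=\big(1-\sqrt{\lambda/z}\big)_+ .
$$

## 4 Linear Model and Label Invariant Augmentations

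### 4.1 Optimality of DAC

For $B>0$, our benchmark is

$$
R^*=\inf_{\hat h}\ \sup_{\theta^*\in V,\ \|\theta^*\|\le B}\mathbb E\|\hat h-h^*\|_{L^2(P)}^2 .
$$

The infimum is over all estimators based on the $N$ labeled samples, and they may depend on $P$ and $A$. Such an oracle knows $V$ and can generate unlimited augmentations and unlabeled data.

Let $\hat\mu_1\ge\hat\mu_2\ge\cdots$ be the eigenvalues of $\hat G$. For $\eta\in(0,1/8]$, choose

$$
\hat\lambda\in\operatorname*{argmin}_{\lambda\ge\rho/\eta^2}\Big\{\lambda B^2+\frac{\sigma^2}{N}\sum_jq_\lambda(\hat\mu_j)^2\Big\}.\tag{1}
$$

This rule uses $B$ and $\sigma$. It does not use $P$, $A$, $V$ or $\gamma$.

**Theorem 1 (One augmentation matches the oracle).** Suppose the augmentation has gap $\gamma$. Let $\alpha\ge1$, $\theta^*\in V$ and $\|\theta^*\|\le B$.

(a) DAC with the filter $q_{\hat\lambda}$ satisfies

$$
\mathbb E L(\hat\theta^{dac})\le(1+C\eta)\,R^*+C\Big(\frac{B^2}{\gamma}+\sigma^2\Big)\frac{\log(2N)}{\eta^2N}.
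$$

The same bound holds for $\tilde L$.

(b) Suppose $1\le k=\dim V<\infty$ and the $k$-th eigenvalue $\mu_k$ of $\Sigma_V$ is positive. Then DAC with cutoff $N^{-3/4}$ satisfies

$$
\mathbb E L(\hat\theta^{dac})=(1+o(1))\frac{k\sigma^2}{N}\qquad(N\to\infty).
$$

The $o(1)$ term is bounded in terms of $N,\gamma,\mu_k$ and $B/\sigma$ alone.

In finite dimension, $k=d-\operatorname{rank}\Gamma$. Part (b) therefore extends the formula of Yang et al. to population risk, even when infinitely many directions are perturbed and only $N$ constraints are observed. Part (a) shows that DAC is asymptotically minimax with the exact constant whenever $NR^*/\log N\to\infty$, on letting $\eta\to0$ slowly.

**Remark 1 (Why one augmentation is enough).** The constraints leave most non-invariant directions available. However, they contain no label noise, and with high probability every unit vector in $V^\perp$ that satisfies them has second moment $O(\rho/\gamma)$. Such directions fall below the threshold of the filter, so their number does not matter.

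The dependence of the remainder on $N$ and $\gamma$ cannot be improved for a learner that does not know $A$, apart from replacing $\log N$ by $\log(\gamma N)$.

**Proposition 2 (The remainder is necessary).** Let $\alpha=1$, $\gamma N\ge C$ and $\sigma^2=B^2/\gamma$. There is a finite family of problems satisfying the assumptions of Theorem 1, each with $R^*\le3B^2/(\gamma N)$, on which every estimator has worst-case risk at least $cB^2\log(\gamma N)/(\gamma N)$.

### 4.2 Comparison with DA-ERM

Let a compact group act continuously by orthogonal maps that preserve $P$, and assume $\Sigma$ is injective. With probability $p\in(0,1]$, the augmentation applies a Haar-random group element. Otherwise it returns $x$. Then $V$ is the space of fixed vectors, and Theorem 1 applies with $\gamma=p$ (Appendix B). Set

$$
\beta=(1-p)^2+\frac1{1+\alpha}.
$$

Call a filter *regular* if $q(z)^2\le10^{-3}\beta z/\rho$ for $z\le2\rho$. This covers the cutoff and Pinsker filters with $\lambda\ge2\rho$, and hence the filter of Theorem 1(a). It also covers ridge and gradient flow, $q(z)=1-e^{-z/\lambda}$, when $\lambda\ge45\rho/\sqrt\beta$. The condition rules out interpolation, where the distinction between the methods disappears: an interpolant of the augmented data satisfies the DAC constraints.

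**Theorem 3 (Risk of DA-ERM).** Let $v\in V$ be a unit eigenvector of $\Sigma$ with eigenvalue $\mu\ge C\rho$, and let $\theta^*=Bv$. With probability at least $1-N^{-3}/2$, simultaneously for all regular filters,

$$
\mathbb E_\varepsilon L(\hat\theta^{erm})\ge c\min\Big\{B^2\mu,\ \frac{\beta\sigma^2}{N}\big(d_{all}(9\mu)-2d_{inv}(\mu)\big)\Big\}.
$$

For $\tilde L$, this holds for all filters, regular or not. Conversely, for any $\theta^*\in V$ with $\|\theta^*\|\le B$, a cutoff $\lambda\ge4\rho$ gives

$$
\mathbb EL(\hat\theta^{erm})\le C\Big[\lambda B^2+\frac{\sigma^2}{N}\operatorname{tr}\big((\Sigma_V+\beta\Sigma_\perp)(\Sigma+\lambda)^{-1}\big)+\frac{\sigma^2}{N^2}\Big].
$$

Thus DA-ERM pays a fraction $\beta$ of the variance of the perturbed directions. This quantity plays the role of $d'$.

**Example 1 (Different exponents on one problem).** Let $z$ be uniform on the torus $\mathbb T^d$, let $s>d/2$, and take $x=K(z,\cdot)$ for the normalized Sobolev kernel

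$$
K(z,z')\propto\sum_{\ell\in\mathbb Z^d}(1+|\ell|^2)^{-s}\cos\big(2\pi\ell^\top(z-z')\big).
$$

The group translates the last $d-k$ coordinates, where $1\le k<d$. Fix $s,d,k,p,B,\sigma$. Uniformly in $\alpha\ge1$, the worst-case population risks are:

| Method | Risk as $N\to\infty$ |
|---|---|
| Oracle | $R^*\asymp N^{-2s/(2s+k)}$ |
| DAC | $(1+o(1))R^*$ |
| DA-ERM, best regular filter | $\asymp N^{-2s/(2s+k)}+(\beta/N)^{2s/(2s+d)}$ |

For $p=1$, DA-ERM reaches the oracle rate if and only if $\alpha\gtrsim N^{(d-k)/(2s+k)}$. For $p<1$, it stays at the unaugmented rate $N^{-2s/(2s+d)}$ for every $\alpha$. These claims are proved in Appendix B.

## 5 Beyond Label Invariant Augmentation

The quantity $\|\theta^*\|_\Gamma^2=\mathbb E(h^*(x)-h^*(x'))^2$ measures how much augmentation changes the regression function. For $\zeta>0$, let

$$
\Theta_\zeta=\big\{\theta:\ \|\theta\|^2/B^2+\|\theta\|_\Gamma^2/\zeta^2\le1\big\},
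$$

and let $R^*_\zeta$ be the oracle minimax risk over this set.

For a weight $\kappa>0$, *soft DAC* replaces $\hat\Pi$ by $\hat W=(I+\kappa\hat\Gamma)^{-1/2}$:

$$
\hat G=\hat W\hat\Sigma\hat W,\qquad \hat\theta^{dac}=\hat Wg(\hat G)\hat W\,\frac1N\sum_ix_iy_i .\tag{2}
$$

With the ridge filter, this is least squares with penalty $\lambda\|\theta\|^2+\lambda\kappa\|\theta\|_{\hat\Gamma}^2$.

**Theorem 4 (Misspecified augmentations).** Let $\alpha\ge1$.

(a) Let $A$ be arbitrary, $\eta\in(0,1/8]$ and $\zeta^2\ge4B^2\rho/\eta^2$. Take $\kappa=B^2/\zeta^2$ and the filter $q_{\hat\lambda}$ from (1). Then

$$
\sup_{\theta^*\in\Theta_\zeta}\mathbb EL(\hat\theta^{dac})\le(1+C\eta)R^*_\zeta+C(B^2+\sigma^2)\rho/\eta^2 .
$$

(b) Suppose $A$ has gap $\gamma$. Take a cutoff $\lambda\ge C\rho/\gamma$ and $\kappa=16/(\gamma\lambda)$. Then, for every $\theta^*$,

$$
\mathbb EL(\hat\theta^{dac})\le C\Big[\lambda\|\theta^*\|^2+\frac{\sigma^2d_{inv}(\lambda/4)}{N}+\frac{\|\theta^*\|_\Gamma^2}{\gamma}+\frac{\sigma^2}{N^2}\Big].
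$$

Part (a) needs no spectral gap. In part (b), the cost of misspecification is free of the dimension. The corresponding term in Yang et al. (2022, Theorem 2) involves a trace over all perturbed directions.

## 6 Beyond Linear Model

### 6.1 General Function Classes

Let $\mathcal H$ be a class of $[-1,1]$-valued functions containing $h^*$. Assume that the augmentation is label invariant and that $x'$ has law $P$. Write $Ah(x)=\mathbb E[h(x')\mid x]$, and define

$$
\mathcal H_{avg}=\{Ah:h\in\mathcal H\},\qquad \mathcal H_{rms}=\big\{\big(A[(h-h^*)^2]\big)^{1/2}:h\in\mathcal H\big\}.
$$

Let $\mathsf H(\mathcal F,u)$ be the logarithm of the sup-norm covering number of $\mathcal F$ at radius $u$, and assume it is finite for $\mathcal H$. Put

$$
r(\mathcal F,n)=\frac{\log(2n)}n+\sum_{l\ge0}4^{-l}\min\Big\{1,\frac{\mathsf H(\mathcal F,2^{-l})}{n}\Big\}.
$$

Splitting the sum at $2^{la}=n$ shows that

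$$
\mathsf H(\mathcal F,u)\lesssim u^{-a}\quad\Longrightarrow\quad r(\mathcal F,n)\lesssim n^{-2/a}+\frac{\log(2n)}n .\tag{3}
$$

Let $\hat{\mathcal H}$ consist of all $h\in\mathcal H$ with $h(x_i)=h(x_{i,j})$ for every $i,j$. Without using labels, choose a maximal subset of $\hat{\mathcal H}$ whose pairwise distances exceed $\delta$ in the norm $\|f\|_N^2=\frac1N\sum_if(x_i)^2$. Let $\hat h^{dac}$ be the least squares fit over this finite set.

**Theorem 5 (General classes).** If $\delta^2\ge C\,r(\mathcal H,\alpha N)$, then

$$
\mathbb E\|\hat h^{dac}-h^*\|_{L^2(P)}^2\le C\Big[\delta^2+\frac{\sigma^2\,\mathsf H(\mathcal H_{avg},\delta/4)}N+r(\mathcal H_{rms},N)\Big].
$$

The noise multiplies only the entropy of the averaged class. The entropy of $\mathcal H_{rms}$ is at most that of $\mathcal H$. Hence, if $\mathsf H(\mathcal H,u)\lesssim u^{-2}$, both $r$ terms are $O(\log(2N)/N)$ already for $\alpha=1$.

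### 6.2 Hölder Regression with an Unknown Invariance

Fix $s\ge1$ and $1\le k<d$, and let $\mathcal H$ be the unit ball of the Hölder space $C^s([0,1]^d)$. Let $\Psi$ be an unknown volume-preserving homeomorphism of $[0,1]^d$ with $\|\Psi-\mathrm{id}\|_{C^s}\le1$.

A sample is $x=\Psi(u,v)$, with $(u,v)$ uniform on $[0,1]^k\times[0,1]^{d-k}$. An augmentation redraws $v$ uniformly. The target is any $h^*\in\mathcal H$ such that $h^*\circ\Psi$ depends only on $u$.

**Theorem 6 (Minimax rate for every $\alpha$).** For all $N,\alpha\ge1$, with constants depending only on $s,d,k,\sigma$,

$$
\inf_{\hat h}\sup_{\Psi,h^*}\mathbb E\|\hat h-h^*\|_{L^2}^2\ \asymp\ N^{-\frac{2s}{2s+k}}+(\alpha N)^{-\frac{2s}{d}} .
$$

The infimum is over all functions of the labeled, augmented dataset. The estimator $\hat h^{dac}$ attains this rate.

In particular, one augmentation gives the invariant rate exactly when $d-k\le2s$. Otherwise the number needed is of order $N^{(d-k-2s)/(2s+k)}$.

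## 7 Conclusion

In bounded linear and kernel models with a spectral gap, DAC extracts essentially the full value of an invariance from one augmentation per sample. Regularized DA-ERM can lose a power of $N$ on the same data. In the Hölder model, DAC is rate optimal at every augmentation budget.

Our results concern squared loss. The lower bound for DA-ERM is proved for group augmentations and spectral filters. The estimator of Section 6 is not claimed to be computationally efficient.

## Appendix A. Linear Regression with DAC

We treat two cases together.

- **Hard case.** Set $W=\Pi$, $\hat W=\hat\Pi$ and $\lambda_0=22\rho/(\eta^2\gamma)$.
- **Soft case.** Assume $\kappa\le\eta^2/(4\rho)$. Set $W=(I+\kappa\Gamma)^{-1/2}$, $\hat W=(I+\kappa\hat\Gamma)^{-1/2}$ and $\lambda_0=\rho/\eta^2$.

In both cases the estimator is (2) and the parameter set is $\{Ww:\|w\|\le B\}$. In this appendix, $R^*$ denotes the oracle minimax risk over this set. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $W\Sigma W$, and put

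$$
\Phi=\inf_{\lambda>0}\Big\{\lambda B^2+\frac{\sigma^2}N\sum_jq_\lambda(\mu_j)^2\Big\},\qquad a_\eta=\frac{1+\eta}{1-\eta}.
$$

Apply Lemma 4 (Appendix D) to $x_ix_i^\top$ with $b=1$, and to $\frac1\alpha\sum_j(x_i-x_{i,j})(x_i-x_{i,j})^\top$ with $b=4$. On an event $\mathcal E$ of probability at least $1-N^{-3}$,

$$
\begin{gathered}
(1-\eta)\Sigma-\rho/\eta\preceq\hat\Sigma\preceq(1+\eta)\Sigma+\rho/\eta,\\
(1-\eta)\Gamma-4\rho/\eta\preceq\hat\Gamma\preceq(1+\eta)\Gamma+4\rho/\eta,\qquad \hat\Gamma\succeq\Gamma/2-8\rho .
\end{gathered}\tag{4}
$$

Since $\mathbb E\|\Pi(x-x')\|^2=0$, we have $V\subseteq\ker\hat\Gamma$ almost surely. We may therefore write $\theta^*=\hat Ww^*$, with $w^*=\theta^*$ in the hard case and $w^*=\hat W^{-1}\theta^*$ in the soft case.

### A.1 The Constrained Spectrum and the Oracle Risk

**Lemma 1 (Spectrum after the constraints).** On $\mathcal E$, we have $\|w^*\|^2\le(1+\eta)B^2$ and $\hat\mu_j\le a_\eta\mu_j+\eta\lambda_0$ for all $j$. In particular,

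$$
\hat\mu_j>\lambda_0\quad\Longrightarrow\quad\mu_j\ge(1-3\eta)\hat\mu_j .\tag{5}
$$

*Proof.* In the hard case, take a unit vector $\theta\in\ker\hat\Gamma$. The last inequality in (4) gives $\|\theta\|_\Gamma^2\le16\rho$, so $\|\Pi_\perp\theta\|_\Sigma^2\le16\rho/\gamma$. Therefore

$$
\|\theta\|_{\hat\Sigma}^2\le(1+\eta)\Big[(1+\eta)\|\Pi\theta\|_\Sigma^2+\Big(1+\frac1\eta\Big)\frac{16\rho}\gamma\Big]+\frac\rho\eta\le a_\eta\|\theta\|_{\Sigma_V}^2+\eta\lambda_0 .
$$

Since $\hat\Pi\Sigma_V\hat\Pi=\Sigma_V$, this yields

$$
\hat G\preceq a_\eta\Sigma_V+\eta\lambda_0,\tag{6}
$$

and the eigenvalue bound follows from the min-max principle.

In the soft case, (4) and $4\kappa\rho/\eta\le\eta$ give

$$
(1-\eta)(I+\kappa\Gamma)\preceq I+\kappa\hat\Gamma\preceq(1+\eta)(I+\kappa\Gamma).
$$

The right inequality bounds $\|w^*\|$. The left one gives $\Sigma^{1/2}\hat W^2\Sigma^{1/2}\preceq(1-\eta)^{-1}\Sigma^{1/2}W^2\Sigma^{1/2}$. Hence the $j$-th eigenvalue of $\hat W\Sigma\hat W$ is at most $\mu_j/(1-\eta)$. Now use $\hat G\preceq(1+\eta)\hat W\Sigma\hat W+\rho/\eta$.

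Finally, (5) follows from $(1-\eta)/a_\eta\ge1-3\eta$. ∎

**Lemma 2 (Bias and variance).** Let $q$ be the cutoff or Pinsker filter at a level $\lambda\ge\rho/\eta^2$, which may depend on the inputs. On $\mathcal E$,

$$
\mathbb E_\varepsilon L(\hat\theta^{dac})\le a_\eta\Big[\lambda\|w^*\|^2+\frac{\sigma^2}N\sum_jq(\hat\mu_j)^2\Big].
$$

For the cutoff, $w^*$ may be replaced by $\mathbf 1\{\hat G\le\lambda\}w^*$. The complement of $\mathcal E$ contributes at most $2(B^2+\sigma^2)/N^2$ to the expected risk. In the hard case, these statements also hold for $\tilde L$.

*Proof.* We have

$$
\hat\theta^{dac}-\theta^*=\hat W\big[-(I-q(\hat G))w^*+\xi\big],
$$

where $\xi$ is conditionally centered with covariance $\frac{\sigma^2}Ng(\hat G)^2\hat G$. On $\mathcal E$, $\hat W\Sigma\hat W\preceq(\hat G+\eta\lambda)/(1-\eta)$. Both filters satisfy

$$
(1-q(z))^2(z+\eta\lambda)\le(1+\eta)\lambda,\qquad zg(z)^2(z+\eta\lambda)\le(1+\eta)q(z)^2 .
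$$

These prove the bound. For the cutoff, $I-q(\hat G)$ is the projector $\mathbf 1\{\hat G\le\lambda\}$, which gives the refinement. For $\tilde L$, use $\hat\Pi\hat T\hat\Pi=\hat G$.

Off $\mathcal E$, bound either risk by $\|\hat\theta^{dac}-\theta^*\|^2$. Since $\operatorname{tr}\hat G\le1$, its conditional mean is at most $\|w^*\|^2+\sigma^2/(N\lambda^2)\le2NB^2+N\sigma^2$. Here we used $\lambda\ge1/N$ and, in the soft case, $\|w^*\|^2\le(1+4\kappa)B^2$. ∎

**Lemma 3 (A finite-sample Pinsker lower bound).** $R^*\ge(1-\eta)\Phi-16\sigma^2\rho/\eta^2-2B^2/N^2$.

*Proof.* We may assume $\mu_1>0$. By continuity, choose $\lambda>0$ so that the numbers

$$
s_j=\frac{\sigma^2}{N\mu_j}\big(\sqrt{\mu_j/\lambda}-1\big)_+
$$

sum to $B^2$, with $s_j=0$ when $\mu_j=0$. Since $\lambda s_j=\frac{\sigma^2}Nq_\lambda(\mu_j)(1-q_\lambda(\mu_j))$, we get $\Phi\le\frac{\sigma^2}N\sum_jq_\lambda(\mu_j)$.

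Let $J=\{j:0<s_j\le\eta^2B^2/(16N\rho)\}$. This finite set omits at most $16N\rho/\eta^2$ indices with $s_j>0$. Let $e_j$ be orthonormal eigenvectors of $W\Sigma W$. Consider the prior $\theta^*=W\sum_{j\in J}w_je_j$, where

$$
w\sim\mathcal N(0,\Omega),\qquad \Omega=(1-\eta)\operatorname{diag}(s_j)_{j\in J}.
$$

The vectors $z_i=(e_j^\top Wx_i)_{j\in J}$ have second moment $D=\operatorname{diag}(\mu_j)_{j\in J}$. Augmentations do not affect the posterior, because their law given the $x_i$ does not depend on $w$. By operator convexity of the inverse, the Bayes risk is

$$
\begin{aligned}
\mathbb E\operatorname{tr}D\Big(\Omega^{-1}+\sigma^{-2}\sum_iz_iz_i^\top\Big)^{-1}
&\ge\operatorname{tr}D\big(\Omega^{-1}+ND/\sigma^2\big)^{-1}\\
&\ge(1-\eta)\frac{\sigma^2}N\sum_{j\in J}q_\lambda(\mu_j)\ \ge\ (1-\eta)\Phi-\frac{16\sigma^2\rho}{\eta^2}.
\end{aligned}
$$

It remains to account for prior mass outside the ball. Laurent and Massart (2000, Lemma 1) show that

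$$
\mathbb P\big(\|w\|^2>\operatorname{tr}\Omega+2\|\Omega\|_F\sqrt t+2\|\Omega\|t\big)\le e^{-t}.
$$

Taking $t=N\rho$ gives $\mathbb P(\|w\|>B)\le(2N)^{-4}$.

Project any estimator in $L^2(P)$ onto the closed convex set of admissible regression functions. This does not increase its worst-case risk. On $\{\|w\|>B\}$, its loss is then at most $4\|w\|^2$. Since $\mathbb E\|w\|^4\le3B^4$, Cauchy–Schwarz bounds the contribution of this event by $2B^2/N^2$. ∎

### A.2 Proofs of the Main Results

**Proof of Theorems 1(a) and 4(a).** Fix $\lambda'>0$ and put $\lambda=\lambda_0+\lambda'/(1-3\eta)$, which is feasible in (1). On $\mathcal E$, (5) gives $q_\lambda(\hat\mu_j)\le q_{\lambda'}(\mu_j)$ for all $j$. Taking the infimum over $\lambda'$, the minimum in (1) is at most $\lambda_0B^2+\Phi/(1-3\eta)$. Lemmas 1 and 2 then give

$$
\mathbb EL(\hat\theta^{dac})\le(1+\eta)a_\eta\Big[\lambda_0B^2+\frac{\Phi}{1-3\eta}\Big]+\frac{2(B^2+\sigma^2)}{N^2}.\tag{7}
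$$

The same holds for $\tilde L$ in the hard case. Bound $\Phi$ by Lemma 3. ∎

**Proof of Theorem 1(b).** Suppose $\lambda_0\le\lambda\le\mu_k/4$, and work on $\mathcal E$. Lemma 1 gives $\hat\mu_{k+1}<\lambda$. Restricting (4) to $V$ gives $\hat\mu_k\ge(1-\eta)\mu_k-\eta\lambda\ge\mu_k/2$. So the cutoff keeps exactly $k$ eigenvectors. Collect them as orthonormal columns of $Z$, with $\hat GZ=Z\Lambda$.

By (6), $\|\Pi_\perp\hat G\Pi_\perp\|\le\lambda/2$. Hence

$$
\|\Pi_\perp Z\|^2=\|\Pi_\perp\hat G^{1/2}Z\Lambda^{-1/2}\|^2\le\lambda/\mu_k .
$$

Because $V$ and the range of $Z$ have the same finite dimension, $\|(I-ZZ^\top)\Pi\|=\|\Pi_\perp Z\|$. The cutoff form of Lemma 2 now bounds the risk from above. The inequality $\hat\Pi\Sigma\hat\Pi\succeq(\hat G-\eta\lambda)/(1+\eta)$ bounds the variance from below. Together,

$$
\frac{1-N^{-3}}{a_\eta}\,\frac{k\sigma^2}N\le\mathbb EL(\hat\theta^{dac})\le a_\eta\Big[\frac{k\sigma^2}N+\frac{\lambda^2B^2}{\mu_k}\Big]+\frac{2(B^2+\sigma^2)}{N^2}.
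$$

Take $\lambda=N^{-3/4}$ and $\eta=N^{-1/10}$, which meet the conditions for large $N$. ∎

**Proof of Theorem 4(b).** Take $\eta=1/8$. For $\lambda\ge4096\rho/\gamma$, we are in the soft case, with $B^2=\|\theta^*\|^2+\kappa\|\theta^*\|_\Gamma^2$. From $\Sigma\preceq2\Sigma_V+2\Gamma/\gamma$ we get $W\Sigma W\preceq2\Sigma_V+\lambda/8$.

If $\hat\mu_j>\lambda$, then (5) gives $\mu_j>5\lambda/8$, so the $j$-th eigenvalue of $\Sigma_V$ exceeds $\lambda/4$. Thus the cutoff keeps at most $d_{inv}(\lambda/4)$ directions. Apply Lemma 2, using $\lambda B^2=\lambda\|\theta^*\|^2+16\|\theta^*\|_\Gamma^2/\gamma$ and $N^{-2}\le\lambda$. ∎

**Proof of Proposition 2.** Let $M=\lceil8\gamma N/\log(\gamma N)\rceil$, and let $P$ be uniform on $\{\pm e_1,\dots,\pm e_M\}\subset\mathbb R^M$. In problem $j$, set $\theta^*=Be_j$. The augmentation fixes $\pm e_j$ and flips the sign of any other input with probability $\gamma/4$. Then $V=\operatorname{span}(e_j)$ and $\Gamma=\gamma\Sigma_\perp$.

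The oracle averages the sign-corrected labels of the $n\sim\mathrm{Bin}(N,1/M)$ samples at $\pm e_j$, returning zero if $n=0$. Its risk is at most

$$
\frac{2\sigma^2+B^2}M\,\mathbb E\frac1{n+1}\le\frac{3B^2}{\gamma N}.
$$

Let $Q$ be the data law when $\theta^*=0$ and every input is flipped with probability $\gamma/4$. For large $\gamma N$, the law $P_j$ of problem $j$ satisfies

$$
\mathrm{KL}(P_j\|Q)=\frac NM\Big[\log\frac1{1-\gamma/4}+\frac{B^2}{2\sigma^2}\Big]\le\frac{\gamma N}M\le\frac14\log M .
$$

By Fano's inequality, any test of $j$ has average error at least $1/2$. The regression functions are at squared distance $2B^2/M$ from each other. Every estimator therefore has worst-case risk at least $B^2/(4M)$. ∎

## Appendix B. Linear Regression with DA-ERM

Let $U$ be a Haar-random group element. Then $\mathbb EU$ is the projector onto the fixed vectors, and it commutes with $\Sigma$. Expanding the definition gives $\Gamma=2p\,\Sigma(I-\mathbb EU)$. Since $\Sigma$ is injective, $\Pi=\mathbb EU$, $\Sigma=\Sigma_V+\Sigma_\perp$ and $\Gamma=2p\Sigma_\perp$.

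**Proof of Theorem 3.** Put $m=1+\alpha$. Let $S$ have rows $\bar x_i^\top/\sqrt N$, and set $S_V=S\Pi$ and $S_\perp=S\Pi_\perp$. By convexity, $S^\top S\preceq\hat T$. Label invariance gives

$$
\hat\theta^{erm}-\theta^*=-(I-q(\hat T))\theta^*+g(\hat T)S^\top\varepsilon/\sqrt N .
$$

*Step 1: concentration.* We may generate $x_i$ by applying a Haar element to an independent $u_i\sim P$. Condition on $u_i$ and on which copies are transformed. Then

$$
r_i:=\Pi_\perp\bar x_i=\sum_lw_l\xi_l,
$$

where the $\xi_l$ are i.i.d., centered and of norm at most one. Their covariance $C_i$ depends only on $u_i$ and has mean $\Sigma_\perp$. One weight is $n/m$, where $n\sim1+\mathrm{Bin}(\alpha,1-p)$ is independent of $u_i$. The other $m-n$ weights are $1/m$.

Let $\omega=\sum_lw_l^2$. Since $\omega\ge\max\{1/m,(n/m)^2\}$, we have $\mathbb E\omega\ge\beta/2$. The fourth central moment of $n$ is at most $m^2$, so

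$$
(\mathbb E\omega^2)^{1/2}\le\big(1-p+2/\sqrt m\big)^2+1/m\le9\beta .
$$

The conditional second moment of $r_i$ is $\omega C_i$. The conditional mean of $\|r_i\|^2r_ir_i^\top$ is

$$
\sum_lw_l^4\,\mathbb E\big[\|\xi_l\|^2\xi_l\xi_l^\top\big]+\sum_{l\ne l'}w_l^2w_{l'}^2\big((\operatorname{tr}C_i)C_i+2C_i^2\big)\preceq3\omega^2C_i .
$$

So Lemma 4 applies to $r_ir_i^\top$ with $b=486\beta$. It also applies to $\frac1m\sum_jx_{i,j}x_{i,j}^\top$ with $b=1$. Taking $\eta=1/2$, with probability at least $1-N^{-3}/2$,

$$
\tfrac12\Sigma-2\rho\preceq\hat T\preceq\tfrac32\Sigma+2\rho,\qquad S_\perp^\top S_\perp\succeq\tfrac\beta4\Sigma_\perp-972\beta\rho .\tag{8}
$$

Steps 2 to 4 take place on this event, with $\mu/\rho$ larger than a sufficiently large absolute constant.

*Step 2: bias when $q(4\mu)\le1/2$.* Monotonicity gives $1-q(z)\ge\frac12(1-\frac z{4\mu})$ for all $z\ge0$. Since $v^\top\hat Tv\le2\mu$, we get $v^\top(I-q(\hat T))v\ge1/4$. As $\Sigma\succeq\mu vv^\top$, the squared bias in $L$ is at least $B^2\mu/16$. By (8), the squared bias in $\tilde L$ is at least $B^2(\mu/32-2\rho)\ge B^2\mu/64$.

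*Step 3: noise enters many leading directions.* Put $l=d_{inv}(\mu)$ and $D=d_{all}(9\mu)-2l$. We may assume $D\ge1$. Let $Z$ collect orthonormal eigenvectors of $\hat T$ with eigenvalue at least $4\mu$, so that $\hat TZ=Z\Lambda$. By (8), there are at least $d_{all}(9\mu)$ of them. Define

$$
Y=SZ\Lambda^{-1/2},\qquad Y_\perp=S_\perp Z\Lambda^{-1/2}.
$$

Consider $\theta=Z\Lambda^{-1/2}b$ orthogonal to the top $l$ eigenvectors of $\Sigma_V$. The admissible vectors $b$ form a space of dimension at least $D+l$. For unit $b$, we have $\|\theta\|_{\hat T}=1$ and $\|\theta\|^2\le1/(4\mu)$. Therefore

$$
\theta^\top\Sigma_\perp\theta\ge\tfrac23-\big(\tfrac43\rho+\mu\big)\|\theta\|^2\ge\tfrac13 .
$$

By (8), $\|Y_\perp b\|^2\ge\beta/16$. Writing $s_j$ for the $j$-th singular value, we conclude that $s_{D+l}(Y_\perp)^2\ge\beta/16$.

We next transfer this bound to $Y$. Since $\Pi x_{i,j}=\Pi x_i$, we have $\Pi\hat T=S_V^\top S$. Hence $\Pi Z=S_V^\top SZ\Lambda^{-1}$, and

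$$
Y_\perp=Y-KY\Lambda^{-1},\qquad K=S_VS_V^\top .
$$

The nonzero eigenvalues of $K$ are those of $\Pi\hat T\Pi$, so $s_{l+1}(K)\le\frac32\mu+2\rho\le4\mu$. The singular value inequalities for sums and products give

$$
s_{2j-1+l}(Y_\perp)\le s_j(Y)+s_{l+1}(K)\,s_j(Y)\,\|\Lambda^{-1}\|\le2s_j(Y).
$$

Take $j=\lceil D/2\rceil$. Then $YY^\top$ has at least $D/2$ eigenvalues of size at least $\beta/64$.

*Step 4: variance when $q(4\mu)>1/2$.* The variance in $\tilde L$ is at least $\frac{\sigma^2}{4N}\operatorname{tr}YY^\top\ge c\beta\sigma^2D/N$.

The variance in $L$ is $\frac{\sigma^2}N\operatorname{tr}F$, where $F=Sg(\hat T)\Sigma g(\hat T)S^\top\succeq0$. By (8), $\Sigma\succeq\frac23(\hat T-2\rho)$. For a regular filter and $z>0$,

$$
\tfrac23(z-2\rho)g(z)^2\ge\frac{\mathbf 1\{z\ge4\mu\}}{8z}-\frac{\beta}{750z}.
$$

Since $S\hat T^\dagger S^\top\preceq I$, we obtain $F\succeq YY^\top/8-\beta/750$. Thus at least $D/2$ eigenvalues of $F$ are at least $\beta(1/512-1/750)$, and the rest are nonnegative. This proves the lower bound.

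*Step 5: upper bound.* For $\lambda\ge4\rho$, (8) gives $\Sigma\preceq2\hat T+\lambda$. The squared bias of the cutoff is therefore at most $3\lambda B^2$, and

$$
g(\hat T)\Sigma g(\hat T)\preceq6(\hat T+\lambda)^{-1}\preceq12(\Sigma+\lambda)^{-1}.
$$

Step 1 gives $\mathbb ES^\top S=\Sigma_V+(\mathbb E\omega)\Sigma_\perp\preceq\Sigma_V+9\beta\Sigma_\perp$, which bounds the variance. When (8) fails, the conditional risk is at most $B^2+\sigma^2/(N\lambda^2)\le B^2+N\sigma^2$. This contribution is absorbed in the stated bound. ∎

**Proof of Example 1.** The eigenvalues of $\Sigma$ are proportional to $(1+|\ell|^2)^{-s}$, and those of $\Sigma_V$ correspond to $\ell\in\mathbb Z^k\times\{0\}$. Counting lattice points, as $\lambda\to0$,

$$
d_{all}(\lambda)\asymp\operatorname{tr}\Sigma(\Sigma+\lambda)^{-1}\asymp\lambda^{-d/(2s)},\qquad d_{inv}(\lambda)\asymp\operatorname{tr}\Sigma_V(\Sigma+\lambda)^{-1}\asymp\lambda^{-k/(2s)} .
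$$

Put $a=N^{-2s/(2s+k)}$ and $b=(\beta/N)^{2s/(2s+d)}$. Then $\Phi\asymp a$, so Lemma 3 and (7) give $R^*\asymp a$. Theorem 1(a) with $\eta=1/\log N$ gives the claim for DAC.

For DA-ERM, the cutoff $\lambda=a+b$ gives the upper bound. If $b\le a$, the lower bound follows from $R^*$. Otherwise choose an eigenvalue $\mu\asymp b$ of $\Sigma_V$, which is possible because consecutive eigenvalues have bounded ratio. Then $\mu/\rho\to\infty$ and $d_{all}(9\mu)-2d_{inv}(\mu)\asymp b^{-d/(2s)}$. Theorem 3 gives risk of order at least $b$. ∎

## Appendix C. Nonlinear Regression

**Proof of Theorem 5.** Condition on the original inputs. Apply Lemma 5 to the $\alpha N$ independent pairs $(x_i,x_{i,j})$ and the functions $(x,x')\mapsto h(x)-h(x')$. With probability at least $1-1/N$, every $h\in\hat{\mathcal H}$ satisfies

$$
\frac1N\sum_i\int\big(h(x_i)-h(x')\big)^2A(x_i,dx')\le C\,r(\mathcal H,\alpha N)\le\delta^2/16 .\tag{9}
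$$

By Jensen's inequality, $\|h-Ah\|_N\le\delta/4$. Distinct members of the chosen net therefore have images under $A$ that are more than $\delta/2$ apart in sup norm. So the size $M$ of the net satisfies $\log M\le\mathsf H(\mathcal H_{avg},\delta/4)$.

Since $h^*\in\hat{\mathcal H}$, some member of the net is within $\delta$ of $h^*$. Comparing its squared error with that of $\hat h=\hat h^{dac}$ and taking expectations gives

$$
\tfrac12\mathbb E_\varepsilon\|\hat h-h^*\|_N^2\le\delta^2+\mathbb E_\varepsilon\max_hZ_h,\qquad Z_h=\frac2N\sum_i\varepsilon_i(h-h^*)(x_i)-\tfrac12\|h-h^*\|_N^2,
$$

with the maximum taken over the net. Each $Z_h$ has $\mathbb E_\varepsilon e^{NZ_h/(4\sigma^2)}=1$. The expected maximum is therefore at most $4\sigma^2\log M/N$.

Let $f=(A[(\hat h-h^*)^2])^{1/2}\in\mathcal H_{rms}$. Label invariance and (9) give $\|f\|_N\le\|\hat h-h^*\|_N+\delta/4$. Since $x'\sim P$, we also have $\|f\|_{L^2(P)}=\|\hat h-h^*\|_{L^2(P)}$. Apply Lemma 5 to $\mathcal H_{rms}$ and the original inputs. The two failure events contribute at most $8/N$, which is absorbed in $r(\mathcal H_{rms},N)$. ∎

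**Proof of Theorem 6.** Constants in this proof may depend on $s,d,k,\sigma$.

*Upper bound.* A bounded subset of $C^s([0,1]^n)$ has entropy $O(\epsilon^{-n/s})$ (Kolmogorov and Tikhomirov, 1959). Since $s\ge1$, the functions $h\circ\Psi$ are uniformly bounded in $C^s$. Moreover,

$$
Ah(\Psi(u,v))=\int h(\Psi(u,v'))\,dv' .
$$

Hence $\mathsf H(\mathcal H,\epsilon)\lesssim\epsilon^{-d/s}$ and $\mathsf H(\mathcal H_{avg},\epsilon)\lesssim\epsilon^{-k/s}$.

In these coordinates, a member of $\mathcal H_{rms}$ is $u\mapsto\|F(u,\cdot)\|_{L^2}$, with $F$ bounded in $C^s$. Divide $[0,1]^k$ into $O(\epsilon^{-k/s})$ cubes. On each, Taylor's theorem approximates $F$ within $\epsilon/2$ by $b(v)^\top m(u)$, where $m(u)$ lists the monomials of degree below $s$ and $b$ is bounded. The $L^2(dv)$ norm of this approximation is $\|Q^{1/2}m(u)\|$, where $Q=\int bb^\top dv$ is a bounded matrix of fixed size. Rounding the entries of $Q^{1/2}$ on each cube gives

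$$
\mathsf H(\mathcal H_{rms},\epsilon)\lesssim\epsilon^{-k/s}\log(2/\epsilon)\lesssim\epsilon^{-(k+s)/s}\qquad(\epsilon\le1).
$$

By (3), $r(\mathcal H_{rms},N)\lesssim N^{-2s/(2s+k)}$, and

$$
\delta^2=C\big(N^{-2s/(2s+k)}+(\alpha N)^{-2s/d}\big)
$$

is admissible in Theorem 5. That theorem gives the upper bound.

*Lower bound.* When $\Psi=\mathrm{id}$, the $v$ coordinates and the augmentations carry no information about $h^*$. The problem is then $s$-Hölder regression with uniform design in dimension $k$, whose minimax squared $L^2$ risk is of order $N^{-2s/(2s+k)}$ (Stone, 1982).

For the second term, fix a nonzero $\psi\in C_c^\infty((0,1)^d)$. Let $\phi_t$ be the flow of the divergence-free field $(\partial_2\psi,-\partial_1\psi,0,\dots,0)$. It preserves volume and is the identity near the boundary. For small $|t|$,

$$
\|\phi_t-\mathrm{id}\|_{C^j}\le C_j|t|,\qquad\|(\phi_t-\mathrm{id})_1\|_{L^2}\ge c|t| .
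$$

Partition $[0,1]^d$ into cubes of side $\ell=1/\lceil(2(1+\alpha)N)^{1/d}\rceil$, and put $t=c_0\ell^{s-1}$. For a binary vector $\omega$ indexed by the cubes, define, on the cube $Q$ with lower corner $z_Q$,

$$
\Psi_\omega(z)=z_Q+\ell\,\phi_{\omega_Qt}\big((z-z_Q)/\ell\big).
$$

This is a smooth volume-preserving bijection, and its inverse is obtained by replacing $t$ by $-t$. Derivatives of order $j\le\lceil s\rceil$ of $\Psi_\omega^{\pm1}-\mathrm{id}$ are $O(c_0\ell^{s-j})$. Interpolating between the top two orders gives $\|\Psi_\omega^{\pm1}-\mathrm{id}\|_{C^s}\le1$ for small $c_0$.

Set $h_\omega=c_1(\Psi_\omega^{-1})_1$. For small $c_1$, this belongs to $\mathcal H$. It is an admissible target because $h_\omega(\Psi_\omega(u,v))=c_1u_1$.

On a cube $Q$, the function $h_\omega$ depends only on $\omega_Q$. Its two possible restrictions have squared $L^2(Q)$ distance at least $c\,\ell^{d+2}t^2\asymp\ell^{d+2s}$.

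Couple all these problems using the same latent points $(u_i,v_{i,j})$ and the same noise. The labels then do not depend on $\omega$. Flipping $\omega_Q$ changes the inputs only if a latent point lies in $Q$, which has probability at most $(1+\alpha)N\ell^d\le1/2$. Neighboring problems thus have total variation distance at most $1/2$.

Under the uniform prior on $\omega$, every estimator consequently has expected squared error at least $c\,\ell^{d+2s}$ on each cube (Assouad's argument). Summing over the $\ell^{-d}$ cubes gives $c\,\ell^{2s}\asymp(\alpha N)^{-2s/d}$. ∎

## Appendix D. Technical Lemmas

**Lemma 4 (Dimension-free concentration).** Let $Y_1,\dots,Y_N$ be i.i.d. uniformly bounded positive semidefinite operators, with mean $\bar Y$ and empirical mean $\hat Y$. Suppose $\operatorname{tr}\bar Y\le b$ and $\mathbb EY_1^2\preceq b\bar Y$. For $\eta\in(0,1]$, with probability at least $1-1/(8N^3)$,

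$$
\hat Y\succeq(1-\eta)\bar Y-b\rho/\eta .
$$

If also $\|Y_1\|\le b$ almost surely, then $\hat Y\preceq(1+\eta)\bar Y+b\rho/\eta$ with the same probability.

*Proof.* The hypotheses survive compression to a finite-dimensional subspace, and the failure events increase along nested subspaces with dense union. It is therefore enough to treat matrices.

Put $\tau=\eta/b$. Since $e^z\le1+z+z^2$ for $z\le1$, we have $\log\mathbb Ee^{\pm\tau Y_1}\preceq\tau(\eta\pm1)\bar Y$. Only the plus sign needs $\|Y_1\|\le b$.

For independent symmetric matrices, Tropp (2012, Lemma 3.4) gives $\mathbb E\operatorname{tr}\exp(\sum_iX_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{X_i})$. Apply it, with one deterministic summand, to

$$
M=\tau N\big(\pm\hat Y-(\eta\pm1)\bar Y\big).
$$

We get $\mathbb E\operatorname{tr}e^M\le\operatorname{tr}I$. Consequently,

$$
\mathbb E\operatorname{tr}(e^M-I-M)\le-\mathbb E\operatorname{tr}M=\tau N\eta\operatorname{tr}\bar Y\le N .
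$$

The function $e^z-1-z$ is nonnegative, and it is increasing for $z>0$. Markov's inequality gives

$$
\mathbb P\big(\lambda_{\max}(M)>N\rho\big)\le\frac N{e^{N\rho}-1-N\rho}\le\frac1{8N^3}.
$$

Rearranging $M\preceq N\rho$ proves both claims. ∎

**Lemma 5 (Empirical norms control population norms).** Let $z_1,\dots,z_n$ be independent, and let $\mathcal F$ be a class of $[-2,2]$-valued functions with finite covering numbers. With probability at least $1-1/n$, every $f\in\mathcal F$ satisfies

$$
\frac1n\sum_i\mathbb Ef(z_i)^2\le C\Big[\frac1n\sum_if(z_i)^2+r(\mathcal F,n)\Big].
$$

*Proof.* Write $\bar P$ for the average law of the $z_i$ and $P_n$ for their empirical law. For each $l\ge0$, put $u=2^{-l}$ and fix a minimal $u/4$-cover of $\mathcal F$.

For a center $f_0$, let $\xi=\#\{i:|f_0(z_i)|>u/2\}$. Independence gives $\mathbb Ee^{-\xi}\le e^{-\mathbb E\xi/2}$. Thus $\mathbb E\xi\le2\xi+2t$ except with probability $e^{-t}$. Choose

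$$
t_l=\mathsf H(\mathcal F,2^{-l-2})+(l+1)\log2+\log n,
$$

and take a union bound over all levels and centers. With probability at least $1-1/n$, for all $f$ and $l$,

$$
\bar P(|f|>2^{-l})\le2P_n(4|f|>2^{-l})+2\min\{1,t_l/n\}.
$$

Multiply by $4^{-l}$ and sum over $l$. The claim follows from the pointwise bounds

$$
f^2\le4\sum_{l\ge0}4^{-l}\mathbf 1\{|f|>2^{-l}\},\qquad \sum_{l\ge0}4^{-l}\mathbf 1\{4|f|>2^{-l}\}\le\frac{64}3f^2 .\qquad∎
$$
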